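\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Weighted Least Squares in Overnight GARCH-It\^o Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overnight GARCH-It\^o model of Kim, Shin, and Wang is fitted by weighted least squares to realized volatilities and squared overnight returns. Their main theorem gives the rate $m^{-1/4}+n^{-1/2}$ and a normal limit. Its proof passes through uniform convergence of the criterion, consistency, and convergence of the Hessian. In this paper, we replace these steps with one exact identity for the GARCH filter. The rate and the limit law then each follow from comparing two values of the criterion. We also correct the asymptotic covariance, which lacks a day--night cross term in the original statement, and we prove the ergodicity that the original argument uses without assuming it.
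\end{abstract}

\section{Introduction}

Since the work of \citet{engle} and \citet{bollerslev}, GARCH recursions have been a standard description of daily volatility, while intraday prices are usually described by It\^o diffusions. Several models join the two. Examples are the unified GARCH-It\^o model \citep{kimwang}, the realized GARCH-It\^o model \citep{song21}, and its network version \citep{song26}. \citet{ksw}, hereafter KSW, added the hours when the market is closed and obtained the overnight GARCH-It\^o (OGI) model. Their main result, Theorem 2 there, concerns a weighted least squares estimator (WLSE) based on $n$ days with about $m$ intraday prices each. It gives the rate $m^{-1/4}+n^{-1/2}$ and asymptotic normality.

The only proof of this result that we know is that of KSW, and it follows the classical route. They compare three criterion functions uniformly in the parameter, referring to \citet{kimwang} for the uniform law of large numbers. They obtain consistency from a theorem of \citet{xiu}, expand the score, and pass to the limit in the Hessian at a random intermediate point. The GARCH structure behind the estimator is found by summing infinite hierarchies of weighted integrals, as in \citet{song21}. Recent work on these models still relies on an integrable envelope for the Hessian \citep{song26}.

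In this paper, we use the fact that the difference $\Delta_i$ between the fitted volatilities at $\theta$ and at the true value $\theta_0$ satisfies, exactly,
\[
\Delta_i-\gamma\Delta_{i-1}=\hat Z_i(\theta-\theta_0),
\]
where $\gamma$ is the persistence coordinate of $\theta$ and $\hat Z_i$ does not depend on $\theta$. Over the whole parameter space, this bounds the quadratic part of the criterion from below by a single Gram matrix. It also turns the linear part into a geometric series of martingale averages. The rate follows at once, and the limit law follows by completing a square. No separate consistency proof, uniform law of large numbers, or derivative of the criterion is needed. The GARCH structure itself comes from one integrating factor.

The ingredients have precedents. Exact identities of this kind are known for pseudo-linear regression \citep{solo} and in proofs of local asymptotic normality for ARMA and GARCH models \citep{kreiss,drost}. Comparing the criterion at the estimator and at the truth is the basic inequality of least squares theory \citep{geer}, and the completion of the square follows \citet[Chapter VII]{pollard}. Our contribution is to use the identity globally and on the filter computed from the data. One estimate then covers the nonlinearity, the realized volatility error, and the initial values.

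Two points in KSW need repair. First, their covariance formula treats the day and night errors as uncorrelated, which they are not in this model. The limit law is therefore incorrect as printed, and we prove it with the missing term restored (Remark \ref{rem-B}). Second, they apply the ergodic theorem while assuming only stationarity. We derive both properties from the model, by a contraction argument of the type used by \citet{doukhan}. That argument is separate from the rest, and it can be skipped if ergodicity is assumed, as it is in \citet{song21}.

Section \ref{sec-model} recalls the model and its GARCH structure. Section \ref{sec-est} defines the WLSE and states the main theorem, and Section \ref{sec-con} concludes. All proofs are in the Appendix.

\section{Overnight GARCH-It\^o models}\label{sec-model}

Day $i$ consists of a trading period $[i-1,i-1+\lambda]$, marked by $H$, and an overnight period $[i-1+\lambda,i]$, marked by $L$, where $0<\lambda<1$. Let $B$ and $W$ be Brownian motions for a filtration $(\FF_t)$. We rescale each period to $u\in[0,1]$. Thus $W_i^H$, $W_i^L$, and $B_i^L$ are the standard Brownian motions on $[0,1]$ formed from the increments of $W$ and $B$ over the period indicated. For a continuous adapted volatility $\sigma_t\ge0$, put
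\[
v_i(u)=\sigma^2_{i-1+\lambda u},\qquad w_i(u)=\sigma^2_{i-1+\lambda+(1-\lambda)u},\qquad U_i(u)=\int_0^u\sqrt{w_i}\,dB_i^L,
\]
\[
Y_i=\begin{pmatrix}Y_i^H\\ Y_i^L\end{pmatrix}=\begin{pmatrix}\int_0^1v_i(u)\,du\\ U_i(1)^2\end{pmatrix},\qquad
S_i=\begin{pmatrix}S_i^H\\ S_i^L\end{pmatrix}=\sum_{j\ge0}\gamma^jY_{i-j},\qquad \gamma=\gamma_H\gamma_L .
\]
Then $IV_i=\lambda Y_i^H$ is the open-to-close integrated volatility, and $(1-\lambda)Y_i^L$ is the squared overnight return net of drift. In these units, Definition 1 of KSW reads as follows.

\begin{definition}
A log-price with $dX_t=\mu_tdt+\sigma_tdB_t+J_td\Lambda_t$, whose Poisson jump term vanishes overnight, is an OGI process if
\begin{equation}\label{model}
v_i(u)=a_i^H(u)+\alpha_H\int_0^uv_i(s)\,ds,\qquad w_i(u)=a_i^L(u)+\beta_LU_i(u)^2,
\end{equation}
where
\begin{align*}
a_i^H(u)&=(1-u+\gamma_Hu^2)\sigma_{i-1}^2+\omega_{H1}u^2-\omega_{H2}u+\beta_Hu(1-u)S_{i-1}^L+\nu_H(1-u)W_i^H(u)^2,\\
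a_i^L(u)&=(1-u+\gamma_Lu)\sigma_{i-1+\lambda}^2+\omega_Lu+\alpha_Lu(1-u)S_i^H+\nu_L(1-u)W_i^L(u)^2 .
\end{align*}
\end{definition}

We fix three conventions that KSW leave implicit. The model involves the infinite past, so $i$ ranges over $\mathbb Z$. The parameters are nonnegative, with $\gamma_H,\gamma_L,\alpha_H,\nu_H>0$. Finally, $d\langle B,W\rangle_t=\rho\,dt$ for a constant $|\rho|<1$, which includes the independent case.

Let $h_i=(h_i^H,h_i^L)^\top=E[Y_i|\FF_{i-1}]$ and $\eps_i=(\eps_i^H,\eps_i^L)^\top=Y_i-h_i$. The next theorem describes these two sequences.

\begin{theorem}\label{thm-structure}
An OGI process has the following properties.
\begin{enumerate}
\item[(a)] There are constants $\omega=(\omega_H^g,\omega_L^g)^\top$ and $G=\left(\begin{smallmatrix}\alpha_H^g&\beta_H^g\\ \alpha_L^g&\beta_L^g\end{smallmatrix}\right)$, determined by the model parameters, such that
\begin{equation}\label{garch}
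h_i=\omega+\gamma h_{i-1}+GY_{i-1}.
\end{equation}
\item[(b)] The error $\eps_i^H$ is independent of $\FF_{i-1}$, has a law free of $i$, and has all moments. Moreover,
\begin{equation}\label{kappa}
\eps_i^L=\kappa\eps_i^H+\zeta_i,\qquad E[\zeta_i|\FF_{i-1+\lambda}]=0,\qquad \kappa=\frac{\alpha_L^g}{\gamma+\alpha_H^g}>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The martingale differences of KSW are $D_i^H=\lambda\eps_i^H$ and $D_i^{LL}=(1-\lambda)\eps_i^L$. By the It\^o isometry, $(1-\lambda)h_i^L$ is also the conditional mean of the overnight integrated volatility. Hence $\lambda h_i^H+(1-\lambda)h_i^L$ is that of the whole day, and \eqref{garch} gives the three decompositions in their Theorem 1(a).
\end{remark}

\section{Estimation procedure}\label{sec-est}

\subsection{A model setup}

As in KSW, we take $\mu_t=0$ and observe the opening and closing prices exactly, so $Y_i^L$ is known. The variable $IV_i$ is estimated by a realized volatility $RV_i$, computed from an average of $m$ noisy prices per day. The data are thus $\hat Y_i=(RV_i/\lambda,\,Y_i^L)^\top$, $i=1,\dots,n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The letter $C$ denotes constants that do not depend on $n$, $m$, time indices, or the parameter value being tried.

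\subsection{GARCH parameters estimation}

The target is $\theta=(\omega,\gamma,G)\in\mathbb R^7$, called $\theta^g$ in KSW, with true value $\theta_0=(\omega_0,\gamma_0,G_0)$. The fitted volatilities are
\begin{equation}\label{filter}
\hat h_i(\theta)=\omega+\gamma\hat h_{i-1}(\theta)+G\hat Y_{i-1},\qquad i=1,\dots,n .
\end{equation}
The initial values $\hat h_0$ and $\hat Y_0$ may be any random vectors that are free of $\theta$ and bounded in $L^2$. They may depend on the whole sample. This covers the choice of KSW for $\hat h_0$, namely $RV_1$ and the sample variance of the overnight returns. Given positive variance estimates $\hat\phi_H$ and $\hat\phi_L$, set
\[
\hat L_{n,m}(\theta)=-\frac1n\sum_{i=1}^n\{\hat Y_i-\hat h_i(\theta)\}^\top\hat\Omega\{\hat Y_i-\hat h_i(\theta)\},\qquad
\hat\Omega=\diag\Big(\frac{\lambda^2}{\hat\phi_H},\frac{(1-\lambda)^2}{\hat\phi_L}\Big).
\]
The WLSE $\hat\theta$ is any measurable maximizer over the closure of the parameter space $\Theta$. A maximizer over $\Theta$ itself, when one exists, is such a point.

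We work under the following conditions.

\begin{assumption}\label{ass}
~
\begin{enumerate}
\item[(1)] $\theta_0$ lies in the open set $\Theta$ defined by $\omega_l<\omega_H^g,\omega_L^g<\omega_u$, $\gamma_l<\gamma<\gamma_u<1$, $\alpha_l<\alpha_H^g,\alpha_L^g<\alpha_u$, $\beta_l<\beta_H^g,\beta_L^g<\beta_u<1$, with positive bounds, and by
\[
\big\|\gamma I+G\diag\big(\lambda^{-1},(1-\lambda)^{-1}\big)\big\|_2<1 .
\]
\item[(2)] $\sup_iE[(X_i-X_{i-1+\lambda})^4]\le C$ and $\sup_iE[(D_i^{LL})^4]\le C$.
\item[(3)] $E[(RV_i-IV_i)^2]\le Cm^{-1/2}$ for all $i\ge1$.
\item[(4)] $\hat\phi_H\to\phi_{H0}=E[(D_1^H)^2]$ and $\hat\phi_L\to\phi_{L0}=E[(D_1^{LL})^2]$ in probability.
\end{enumerate}
\end{assumption}

\begin{remark}
These conditions are a subset of Assumption 1 of KSW. We omit their stationarity condition, their moment bound on open-to-close returns, and their condition on the sampling times.
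\end{remark}

Let $h_i(\theta)=\sum_{k\ge0}\gamma^k(\omega+GY_{i-1-k})$, and let $\dot h^H$ and $\dot h^L$ be the gradients at $\theta_0$ of the two coordinates of $h_1(\theta)$. With the conditional variances $\varphi^H=E[(D_1^H)^2|\FF_0]$ and $\varphi^L=E[(D_1^{LL})^2|\FF_0]$, the two matrices of KSW are
\begin{align*}
A&=E\Big[\frac{\lambda^2}{\phi_{H0}}\dot h^H\dot h^{H\top}+\frac{(1-\lambda)^2}{\phi_{L0}}\dot h^L\dot h^{L\top}\Big],\\
B&=E\Big[\frac{\lambda^2\varphi^H}{\phi_{H0}^2}\dot h^H\dot h^{H\top}+\frac{(1-\lambda)^2\varphi^L}{\phi_{L0}^2}\dot h^L\dot h^{L\top}\Big].
\end{align*}
We can now state the main theorem.

\begin{theorem}\label{thm-main}
Under Assumption \ref{ass}, $A$ is positive definite and, as $m,n\to\infty$,
\begin{equation}\label{rate}
|\hat\theta-\theta_0|=O_p(m^{-1/4}+n^{-1/2}).
\end{equation}
If also $nm^{-1/2}\to0$, then
\begin{equation}\label{clt}
\sqrt n(\hat\theta-\theta_0)\overset{d}{\to}N(0,A^{-1}B_*A^{-1}),
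\end{equation}
where, with $\kappa$ from \eqref{kappa} evaluated at $\theta_0$,
\begin{equation}\label{Bstar}
B_*=B+\frac{\kappa(1-\lambda)^2}{\phi_{L0}}E\big[\dot h^H\dot h^{L\top}+\dot h^L\dot h^{H\top}\big].
\end{equation}
\end{theorem}

\begin{remark}\label{rem-B}
KSW state \eqref{clt} with $B$ in place of $B_*$. The two matrices differ whenever Assumption \ref{ass} holds. Indeed, $h_1^H(\theta)$ does not involve $\omega_L^g$, and $h_1^L(\theta)$ does not involve $\omega_H^g$. So the $(\omega_H^g,\omega_L^g)$ entry of $B$ is zero, while that of $B_*$ is
\[
\frac{\kappa(1-\lambda)^2}{\phi_{L0}(1-\gamma_0)^2}>0 .
\]
The reason is that a volatility surprise during trading raises the variance of the following night. This can also be seen in their supplement, where the overnight martingale difference contains a multiple of $D_i^H$. The outer-product estimator in their Section 3.3 does contain the cross products.
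\end{remark}

\section{Conclusion}\label{sec-con}

We have derived the rate and the limit law of the WLSE from an exact identity for the GARCH filter. Apart from second moment bounds, the estimation argument uses the ergodic theorem for one matrix and the central limit theorem for one vector, both at the true parameter. It also shows that the asymptotic covariance must include the dependence between a trading day and the following night. The argument relies on the criterion being quadratic in the fitted volatilities, so it does not apply as it stands to the quasi-likelihoods used for other GARCH-It\^o models.

\appendix
\section{Proofs}

We use standard It\^o calculus, including existence and moment bounds for equations with Lipschitz coefficients, and the ergodic theorem. We also use the theorem of \citet{billingsley}, extended to vectors by the Cram\'er--Wold device: if $(M_i)$ is a stationary, ergodic, square integrable martingale difference sequence, then $n^{-1/2}\sum_{i=1}^nM_i\overset{d}{\to}N(0,E[M_1M_1^\top])$.

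\subsection{Proof of Theorem \ref{thm-structure}}

By \eqref{model} and It\^o's formula, both $\int_0^uv_i$ and $U_i(u)^2$ solve a linear equation $dx=(a+bx)\,du+dM$ with $x(0)=0$. Here $(b,dM)=(\alpha_H,0)$ in the first case and $(\beta_L,2U_idU_i)$ in the second. The integrating factor $e^{b(1-u)}$ gives
\begin{equation}\label{solve}
Y_i^H=I_H[a_i^H],\qquad Y_i^L=I_L[a_i^L]+2\int_0^1e^{\beta_L(1-u)}U_i\,dU_i,
\end{equation}
where $I_H[f]=\int_0^1e^{\alpha_H(1-u)}f(u)\,du$ and $I_L[f]=\int_0^1e^{\beta_L(1-u)}f(u)\,du$. Given $\FF_{i-1+\lambda}$, the process $U_i$ has all moments, because its diffusion coefficient grows linearly. So the stochastic integral has conditional mean zero. Put
\begin{gather*}
p_H=I_H[1-u+\gamma_Hu^2],\quad q_H=I_H[u(1-u)],\quad p_L=I_L[1-u+\gamma_Lu],\quad q_L=I_L[u(1-u)],\\
\kappa=p_L\alpha_H+q_L\alpha_L>0,\qquad \xi_i=\nu_HI_H[(1-u)W_i^H(u)^2],
\end{gather*}
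and write $\doteq$ for equality up to a deterministic constant free of $i$. Setting $u=1$ in \eqref{model} gives $\sigma_{i-1+\lambda}^2\doteq\gamma_H\sigma_{i-1}^2+\alpha_HY_i^H$. With the definition of $S_i$, it also gives
\begin{equation}\label{state}
\sigma_i^2-\gamma\sigma_{i-1}^2\doteq\gamma_L\alpha_HY_i^H+\beta_LY_i^L,\qquad S_i-\gamma S_{i-1}=Y_i .
\end{equation}
Now \eqref{solve} yields
\begin{align}
Y_i^H&\doteq p_H\sigma_{i-1}^2+q_H\beta_HS_{i-1}^L+\xi_i,\label{day}\\
E[Y_i^L|\FF_{i-1+\lambda}]&\doteq p_L\sigma^2_{i-1+\lambda}+q_L\alpha_LS_i^H
\doteq p_L\gamma_H\sigma_{i-1}^2+q_L\alpha_L\gamma S_{i-1}^H+\kappa Y_i^H .\label{night}
\end{align}
Thus $\eps_i^H=\xi_i-E\xi_i$ and $E[\eps_i^L|\FF_{i-1+\lambda}]=\kappa\eps_i^H$. Moreover, $h_i$ is a fixed affine function of $(\sigma_{i-1}^2,S_{i-1})$. By \eqref{state}, $h_i-\gamma h_{i-1}$ is then affine in $Y_{i-1}$, with coefficients
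\[
\alpha_H^g=p_H\gamma_L\alpha_H,\quad \beta_H^g=p_H\beta_L+q_H\beta_H,\quad \alpha_L^g=\kappa(\gamma+\alpha_H^g),\quad \beta_L^g=p_L\gamma_H\beta_L+\kappa\beta_H^g .
\]
This proves (a) and (b). \qed

\subsection{Proof of Theorem \ref{thm-main}}

Besides Theorem \ref{thm-structure}, we need two facts about the model.

\begin{lemma}\label{lem-mom}
Under Assumption \ref{ass}, $\sigma_i^2$ is bounded in $L^2$, $Y_i$ and $h_i$ are bounded in $L^4$, and $E[\eps_i\eps_i^\top]$ is nonsingular.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-mom}.}
The left side of \eqref{night} is bounded in $L^2$ by Assumption \ref{ass}(2), and the terms on the right are nonnegative. So $\sigma_i^2$, $Y_i$, and $h_i$ are bounded in $L^2$. The matrix $P=\gamma_0I+G_0$ is nonnegative and lies entrywise below the matrix in Assumption \ref{ass}(1), so $\|P\|_2<1$. Iterating $h_i=\omega_0+Ph_{i-1}+G_0\eps_{i-1}$ gives $h_i=\sum_{k\ge0}P^k(\omega_0+G_0\eps_{i-1-k})$. Since $\eps_i$ is bounded in $L^4$, so are $h_i$ and $Y_i$.

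By \eqref{solve} and $W_i^L(u)^2-u=2\int_0^uW_i^LdW_i^L$, the variable $\zeta_i$ is the sum of an integral against $W_i^L$ and $2\int_0^1e^{\beta_L(1-u)}U_i\sqrt{w_i}\,dB_i^L$. Keeping only the part of $B_i^L$ orthogonal to $W_i^L$, we get
\[
E[\zeta_i^2]\ge4(1-\rho^2)E\int_0^1U_i^2w_i\,du=\tfrac23(1-\rho^2)E[U_i(1)^4]>0,
\]
because $E[U_i(1)^2]=E[h_i^L]\ge\omega_l$. So $\eps_i^H$ and $\zeta_i$ are nonzero and orthogonal, and \eqref{kappa} gives the last claim. \qed

\begin{lemma}\label{lem-erg}
Under Assumption \ref{ass}, $(Y_i,h_i)_{i\in\mathbb Z}$ is stationary and ergodic.
\end{lemma}

This is the property that KSW take for granted. We prove it in Section \ref{sec-erg}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-main}.}
Write $\delta=\theta-\theta_0=(\delta_\omega,\delta_\gamma,\delta_G)$, $\hat\delta=\hat\theta-\theta_0$, and $r=m^{-1/4}+n^{-1/2}$. Define $2\times7$ matrices $Z_i$ and $V_i$ by
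\[
Z_i\delta=\delta_\omega+\delta_\gamma h_{i-1}+\delta_GY_{i-1},\qquad V_i=\sum_{k\ge0}\gamma_0^kZ_{i-k}.
\]
They are $\FF_{i-1}$-measurable and bounded in $L^4$. The rows of $V_1$ are $\dot h^{H\top}$ and $\dot h^{L\top}$. Hence $A=E[V_1^\top\Omega V_1]$, where $\Omega=\diag(\lambda^2/\phi_{H0},(1-\lambda)^2/\phi_{L0})$ is the limit of $\hat\Omega$.

If $\delta^\top A\delta=0$, then $Z_{i+1}\delta=V_{i+1}\delta-\gamma_0V_i\delta=0$ a.s. Subtracting the conditional mean given $\FF_{i-1}$ leaves $\delta_G\eps_i=0$, so $\delta_G=0$ by Lemma \ref{lem-mom}. Doing the same with $\FF_{i-2}$ now leaves $\delta_\gamma G_0\eps_{i-1}=0$. So $\delta_\gamma=0$, and then $\delta_\omega=0$. Thus $A$ is positive definite.

\medskip
\emph{Step 1: the identity.}
For sequences $x=(x_1,\dots,x_n)$ in $\mathbb R^2$, let $\|x\|^2=n^{-1}\sum_ix_i^\top\hat\Omega x_i$. The shift $Tx=(0,x_1,\dots,x_{n-1})$ has norm at most one. Put
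\[
\hat\eps_i=\hat Y_i-\hat h_i(\theta_0),\qquad \hat Z_i\delta=\delta_\omega+\delta_\gamma\hat h_{i-1}(\theta_0)+\delta_G\hat Y_{i-1},\qquad \hat V=(I-\gamma_0T)^{-1}\hat Z,
\]
and let $\Delta=\hat h(\theta)-\hat h(\theta_0)$. Subtracting the recursions \eqref{filter} at $\theta$ and $\theta_0$ gives
\[
(I-\gamma T)\Delta=\hat Z\delta .
\]
We use this in two ways. First, it says that $(I-\gamma_0T)(\Delta-\hat V\delta)=\delta_\gamma T\Delta$, so
\begin{equation}\label{key}
\|\Delta-\hat V\delta\|\le\frac{|\delta_\gamma|}{1-\gamma_0}\|\Delta\| .
\end{equation}
Second, it says that $\Delta=\sum_k\gamma^kT^k\hat Z\delta$, so
\begin{equation}\label{Q}
Q(\delta):=\hat L_{n,m}(\theta_0)-\hat L_{n,m}(\theta)=\|\hat\eps-\Delta\|^2-\|\hat\eps\|^2=\|\Delta\|^2-2\delta^\top s(\gamma),
\end{equation}
where
\[
s(\gamma)=\sum_{k=0}^{n-1}\gamma^ks_k,\qquad s_k=\frac1n\sum_{i=k+1}^n\hat Z_{i-k}^\top\hat\Omega\hat\eps_i .
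\]

\emph{Step 2: estimates at the true parameter.}
We have
\[
\hat h_i(\theta_0)-h_i=\gamma_0\{\hat h_{i-1}(\theta_0)-h_{i-1}\}+G_0(\hat Y_{i-1}-Y_{i-1}).
\]
By Assumption \ref{ass}(3), the $L^2$ norms of $\hat\eps_i-\eps_i$ and $\hat Z_i-Z_i$ are therefore at most $C(m^{-1/4}+\gamma_0^i)$. That of $\hat V_i-V_i$ is at most $C(m^{-1/4}+i\gamma_0^i)$.

In each average below, we first factor out the two diagonal entries of $\hat\Omega$, which are $O_p(1)$. By the Cauchy--Schwarz inequality, removing the remaining hats changes the unweighted averages by at most $C(m^{-1/4}+n^{-1})$ in $L^1$, uniformly in the lag $k$. Without hats, the summands of $s_k$ are martingale differences with bounded variances, so their averages have $L^2$ norm at most $Cn^{-1/2}$. Hence $|s_k|\le\|\hat\Omega\|_2\,t_k$ with $E[t_k]\le Cr$ for all $k$, and
\[
R:=\sum_{k=0}^{n-1}(k+1)\gamma_u^{k-1}|s_k|=O_p(r).
\]
For every $\gamma\in[0,\gamma_u]$,
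\begin{equation}\label{R}
|s(\gamma)|\le R,\qquad |s(\gamma)-s(\gamma_0)|\le|\delta_\gamma|R .
\end{equation}
Removing hats in the same way, and using $\hat\Omega\overset{p}{\to}\Omega$ and the ergodic theorem, we also obtain
\begin{align}
\hat A&:=\frac1n\sum_{i=1}^n\hat V_i^\top\hat\Omega\hat V_i=A+o_p(1),\label{Ahat}\\
s(\gamma_0)&=\frac1n\sum_{i=1}^n\hat V_i^\top\hat\Omega\hat\eps_i=\frac1n\sum_{i=1}^nV_i^\top\Omega\eps_i+O_p(m^{-1/4})+o_p(n^{-1/2}).\label{score}
\end{align}

\emph{Step 3: the rate.}
Since $|\delta_\gamma|<1$, \eqref{key} gives $\|\hat V\delta\|^2\le C\|\Delta\|^2$ on the whole closure of $\Theta$. At $\hat\theta$ we have $Q(\hat\delta)\le Q(0)=0$, so \eqref{Q} and \eqref{R} give
\[
\hat\delta^\top\hat A\hat\delta=\|\hat V\hat\delta\|^2\le C\|\Delta\|^2\le2C|\hat\delta|R .
\]
By \eqref{Ahat} and the positive definiteness of $A$, $|\hat\delta|=O_p(r)$. This is \eqref{rate}.

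\medskip
\emph{Step 4: the limit law.}
Suppose that $nm^{-1/2}\to0$, and put $\delta^*=A^{-1}s(\gamma_0)$. Then $R$, $\hat\delta$, and $\delta^*$ are $O_p(n^{-1/2})$. In particular, $\theta_0+\delta^*\in\Theta$ with probability tending to one. For $\delta=\hat\delta$ and for $\delta=\delta^*$, \eqref{key} gives $\|\Delta\|=\{1+o_p(1)\}\|\hat V\delta\|$. By \eqref{Q}--\eqref{Ahat}, at these two points,
\[
Q(\delta)=\delta^\top A\delta-2\delta^\top s(\gamma_0)+o_p(n^{-1}).
\]
The inequality $Q(\hat\delta)\le Q(\delta^*)$ thus becomes $(\hat\delta-\delta^*)^\top A(\hat\delta-\delta^*)\le o_p(n^{-1})$. With \eqref{score}, this gives
\[
\sqrt n\,\hat\delta=A^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i^\top\Omega\eps_i+o_p(1).
\]
The summands are stationary, ergodic, square integrable martingale differences. So \eqref{clt} holds with $B_*=E[V_1^\top\Omega\eps_1\eps_1^\top\Omega V_1]$. Finally, Theorem \ref{thm-structure}(b) gives
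\[
E[\eps_1\eps_1^\top|\FF_0]=\begin{pmatrix}\varphi^H/\lambda^2&\kappa\phi_{H0}/\lambda^2\\ \kappa\phi_{H0}/\lambda^2&\varphi^L/(1-\lambda)^2\end{pmatrix}.
\]
The diagonal entries contribute $B$, and the other two contribute the second term of \eqref{Bstar}. \qed

\subsection{Proof of Lemma \ref{lem-erg}}\label{sec-erg}

All parameters in this section take their true values. Let $\mathcal B_i$ be the path of increments of $(B,W)$ over $[i-1,i]$. These paths are i.i.d. It therefore suffices to show that $(Y_i,h_i)$ is a measurable function of $(\mathcal B_i,\mathcal B_{i-1},\dots)$, the same for all $i$. Call such a sequence \emph{causal}.

Insert $Y_i^H=h_i^H+\xi_i-E\xi_i$ in the first row of \eqref{garch}. This makes $h_i^H$ an autoregression with coefficient $\gamma+\alpha_H^g\le\|P\|_2<1$, driven by $\xi_{i-1}$ and $Y_{i-1}^L$ with nonnegative weights. Solve it backward, and then solve \eqref{state} backward. The remainders vanish by Lemma \ref{lem-mom}. We see that it is enough to prove that $U_i(1)$ is causal, and that
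\begin{equation}\label{arch}
0\le a_i^L(u)-\nu_L(1-u)W_i^L(u)^2=\bar a(u)+\sum_{j\ge0}b_j(u)\xi_{i-j}+\sum_{j\ge1}c_j(u)Y_{i-j}^L .
\end{equation}
Here $\bar a$, $b_j$, and $c_j$ are deterministic and continuous. The functions $b_j$ and $c_j$ are nonnegative and decay geometrically in $j$, uniformly in $u$, and $b_0>0$.

\medskip
\emph{Step 1: $\bar a\ge0$.}
This needs an argument only because of the term $-\omega_{H2}u$ in the model. Given $\FF_{i-1}$, the variable $\xi_i$ is arbitrarily small with positive probability, since a Brownian path can stay near zero. The same holds for $Y_i^L$ given $\FF_{i-1+\lambda}$. To see this, fix $\eta>0$ and let $\tau$ be the first time that $|U_i|/\eta$ or $|W_i^L|$ reaches $\pi/2$, with $\tau=\infty$ if there is none. Put $f=\{\cos(U_i/\eta)\cos W_i^L\}^p$ with $p=2/(1-|\rho|)$. Before $\tau$, the drift of $f$ is
\[
\tfrac p2f\,\big\{(p-1)(x^2+y^2)+2\rho pxy-w_i/\eta^2-1\big\},
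\]
where $x=\eta^{-1}\sqrt{w_i}\tan(U_i/\eta)$ and $y=\tan W_i^L$. We have $p-1\ge|\rho|p$, and before $\tau$ the process $w_i$ has an $\FF_{i-1+\lambda}$-measurable bound. So the drift is at least $-Kf$ for a finite $\FF_{i-1+\lambda}$-measurable $K$. Then $e^{Ku}f$, stopped at $\tau$, is conditionally a submartingale that starts at one and vanishes at $\tau$. Hence $\Pr(\tau>1|\FF_{i-1+\lambda})\ge e^{-K}>0$, as claimed.

By successive conditioning, the terms with $j\le k$ in \eqref{arch} are all arbitrarily small with positive probability, given $\FF_{i-k-1}$. The remaining terms are $\FF_{i-k-1}$-measurable, so
\[
\bar a(u)+\sum_{j>k}\{b_j(u)\xi_{i-j}+c_j(u)Y_{i-j}^L\}\ge0\quad\text{a.s.}
\]
Letting $k\to\infty$ gives $\bar a\ge0$.

\medskip
\emph{Step 2: contraction.}
The process $\chi_i(u)=\bar a(u)+\sum_jb_j(u)\xi_{i-j}+\nu_L(1-u)W_i^L(u)^2$ is nonnegative and causal, and
\begin{equation}\label{sde}
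dU_i(u)=\Big\{\chi_i(u)+\sum_{j\ge1}c_j(u)U_{i-j}(1)^2+\beta_LU_i(u)^2\Big\}^{1/2}dB_i^L(u),\qquad U_i(0)=0 .
\end{equation}
Put $q=I_L[\sum_jc_j]$ and $\ell=\inf_iE[Y_i^L]<\infty$. By \eqref{solve}, $\ell\ge I_L[E\chi_0]+q\ell$. The first term is positive, so $q<1$.

Let $U_i^{(0)}=0$, and let $U_i^{(k+1)}$ solve \eqref{sde} with $U_{i-j}^{(k)}(1)$ in place of $U_{i-j}(1)$. The coefficient is Lipschitz in the unknown, so the solution is strong, and each $U_i^{(k)}(1)$ is causal by induction. Put
\[
e_k=\sup_iE[\{U_i(1)-U_i^{(k)}(1)\}^2],\qquad g_i(u)=E[\{U_i(u)-U_i^{(k+1)}(u)\}^2].
\]
Since $\chi_i\ge0$, the coefficient in \eqref{sde} is an $\ell^2$ norm. The reverse triangle inequality and the It\^o isometry give $g_i'\le e_k\sum_jc_j+\beta_Lg_i$. The integrating factor then gives $e_{k+1}\le qe_k$. As $e_0<\infty$, $U_i(1)$ is an $L^2$ limit of causal sequences, and so it is causal. \qed

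\begin{thebibliography}{99}

\bibitem[Billingsley(1961)]{billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

\bibitem[Bollerslev(1986)]{bollerslev}
Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics}, 31, 307--327.

\bibitem[Doukhan and Wintenberger(2008)]{doukhan}
Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Processes and their Applications}, 118, 1997--2013.

\bibitem[Drost and Klaassen(1997)]{drost}
Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics}, 81, 193--221.

\bibitem[Engle(1982)]{engle}
Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50, 987--1007.

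\bibitem[Kim et~al.(2021)]{ksw}
Kim, D., Shin, M., and Wang, Y. (2021). Overnight GARCH-It\^o volatility models. arXiv:2102.13467. Numbering refers to the version of June 2022.

\bibitem[Kim and Wang(2016)]{kimwang}
Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics}, 194, 220--230.

\bibitem[Kreiss(1987)]{kreiss}
Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Annals of Statistics}, 15, 112--133.

\bibitem[Pollard(1984)]{pollard}
Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer.

\bibitem[Solo(1979)]{solo}
Solo, V. (1979). The convergence of AML. \emph{IEEE Transactions on Automatic Control}, 24, 958--962.

\bibitem[Song(2026)]{song26}
Song, X. (2026). Network realized GARCH--It\^o models: Volatility spillovers with high-frequency identification. arXiv:2609.29515.

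\bibitem[Song et~al.(2021)]{song21}
Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-It\^o models. \emph{Journal of Econometrics}, 222, 393--410.

\bibitem[van~de Geer(2000)]{geer}
van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[Xiu(2010)]{xiu}
Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. \emph{Journal of Econometrics}, 159, 235--250.

\end{thebibliography}
\end{document}
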